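\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Isk}{I_{\rm sk}}

\begin{document}
\title{Perfect Secrecy at the Shannon Bound for Distributed Sources with Correlated Keys using Permutation Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several terminals separately encrypt correlated memoryless sources $X$ with correlated memoryless keys $K$, which are all known to a joint sink. We ask when exactly zero leakage and vanishing decoding error are possible at Shannon's bound, where the key entropy spent is asymptotically equal to the source entropy. The condition is
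\[
H(X|X_0)/H(X)\le \Isk/H(K),
\]
where $X_0$ is the G\'acs--K\"orner common part of the sources and $\Isk$ is the Csisz\'ar--Narayan secret-key capacity of the keys. It is sufficient for all sources and keys, with deterministic encoders that only rearrange key symbols. It is necessary, even for randomized encoders, when the key distribution is strictly positive and generic and the support of the sources given $X_0$ is a product set. For two terminals with uniform binary keys and independent messages, we also determine the zero-leakage sum capacity under unlimited public discussion.
\end{abstract}

\section{Introduction}

\subsection*{Background}
Shannon \cite{Shannon} showed that perfect secrecy needs at least as much key entropy as source entropy. Santoso and Oohama \cite{SO} considered two separated terminals whose sources are correlated and whose keys are also correlated. They compress one-time pad ciphertexts with affine maps. The error probability and the leakage both decay exponentially when the rates lie in the Slepian--Wolf region of the sources and satisfy $R_1<H(K_1)$, $R_2<H(K_2)$, $R_1+R_2<H(K_1K_2)$. Thus sources and keys can be treated separately, and the entire joint entropy of the keys can be used.

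\subsection*{Problem Framework: Zero Leakage under Correlated Keys}
The leakage in \cite{SO} is small, but in general it is not zero. This paper asks when Shannon's original requirement can be met in such a network:

\emph{For which sources and keys can separated terminals obtain exactly zero leakage without wasting key entropy?}

We allow any number $L$ of terminals and arbitrary local encoders.

\subsection*{Search for Solution}
The obvious approach is to turn the keys locally into exactly uniform, independent pads and to add them to the compressed sources. Such a cipher hides every tuple of inputs, whether or not the source can produce it. Proposition~\ref{pr:price} shows that this can cost almost $L$ times the key that Shannon's bound asks for. A better cipher has to use what the terminals know about each other's inputs.

\subsection*{Fundamental Idea: Preserving the Correlation of the Keys}
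Suppose first that all terminals see the same source. Let each of them send its own key, with the symbols permuted according to the source. All terminals apply the same permutation, so the ciphertexts have the joint law of the keys whatever the source is. Nothing leaks. The sink knows the original order and can distinguish $H(K)$ bits per key symbol.

To carry data that is not common, each terminal cuts its key into rows. The unordered collection of rows is used for the common data, and the order of the rows serves as a pad. No entropy is lost as long as the collections of different terminals can be matched row by row. This is possible up to a rate equal to the secret-key capacity $\Isk$.

\subsection*{Proposed Solution and Its Optimality}
Theorem~\ref{th:direct} shows that this cipher attains Shannon's bound whenever the fraction of the source entropy that is not common is at most $\Isk/H(K)$. Theorem~\ref{th:converse} and Corollary~\ref{cor:main} show that no cipher attains the bound beyond this threshold, for generic positive keys and sources with product support given the common part. The converse rests on optimal transport. It shows that at Shannon's bound each terminal could essentially reconstruct all keys from its own key, the common part and the ciphertexts.

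One may hope to replace the common part by communication between the terminals. Theorem~\ref{th:public} determines the resulting sum capacity for two terminals with uniform binary keys and independent messages. When these keys are neither independent nor functions of each other, public discussion strictly helps but never reaches Shannon's bound.

\subsection*{Scope of the Solution}
Unlike the encoders of \cite{SO}, ours need access to the keys, and we make no claim of computational efficiency. We determine when Shannon's bound is attained. We do not determine the optimal key rate when it is not attained. For sources without the product-support property, our necessary and sufficient conditions may differ.

\subsection*{Related Works}
Oohama and Santoso \cite{OS21,OS25} prove converses for distributed encryption when nonzero leakage is allowed. Yang \cite{Yang} treats separate extraction of nearly independent pads. For a single terminal, exact uniformity costs no rate \cite{YT19}. We know of no published characterization of the zero-leakage case at Shannon's bound.

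Several ingredients have precedents. Common parts were introduced in \cite{GK}, and they help over multiple-access channels \cite{CES}. The uniformity of an ordering given its contents underlies Elias's extractor \cite{Elias} and the stegosystem of \cite{RR}. Matching two shuffled tables at rates below the mutual information is known from database de-anonymization \cite{SGE}. The relation between omniscience and $\Isk$ is due to Csisz\'ar and Narayan \cite{CN}, and the partition formula was proved tight in \cite{CZ}. Cross-entropies optimized over couplings appear in the work of Yu and Tan on exact common information \cite{YT20}. Our single-letter auxiliary variable is Kaspi's \cite{Kaspi}. The direct part of Theorem~\ref{th:public} uses Maurer's virtual channel \cite{Maurer} and a code of Wyner--Ziv type \cite{WZ}.

\section{Preliminaries}

\noindent\textit{Sources and Keys:}
There are $L\ge2$ terminals, and all alphabets are finite. The source $\bX=(\bX_1,\dots,\bX_L)$ consists of $n$ independent copies of $X=(X_1,\dots,X_L)\sim P_X$. The key $\bK=(\bK_1,\dots,\bK_L)$ consists of $m$ independent copies of $K=(K_1,\dots,K_L)\sim P_K$ and is independent of $\bX$. We assume $H(X),H(K)>0$. The \emph{common part} $X_0$ is the finest random variable that is almost surely a function of each $X_i$.

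\smallskip
\noindent\textit{Notations:}
Logarithms are binary, $h$ is the binary entropy, and $\alpha*p=\alpha(1-p)+(1-\alpha)p$. We write $K_{\mathcal S}=(K_i)_{i\in\mathcal S}$ and $K_{-i}=(K_j)_{j\ne i}$. Typicality means strong typicality, with the standard estimates of \cite{CK}.

\subsection{Basic System Description}
Terminal $i$ draws a ciphertext $C_i$ from a channel $W_i(\cdot|\bX_i,\bK_i)$ with an arbitrary finite output alphabet. Any randomness it uses is private. The eavesdropper sees $C=(C_1,\dots,C_L)$. The sink estimates $\bX$ from $(C,\bK)$, with block error probability $p_{\rm e}$.

\begin{definition}
A key rate $\kappa>0$ is \emph{achievable} if there is a sequence of such ciphers with $m=\lfloor\kappa n\rfloor$, with $I(\bX;C)=0$ for every $n$, and with $p_{\rm e}\to0$. The infimum of the achievable key rates is $\kappa^*$.
\end{definition}

Fano's inequality and zero leakage give
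\[
nH(X)-o(n)\le I(\bX;C|\bK)\le I(\bX\bK;C)=I(\bK;C|\bX)\le mH(K).
\]
Hence $\kappa^*\ge H(X)/H(K)$. This is \emph{Shannon's bound}.

\section{Proposed Idea: Permutation Encoders}\label{sec:scheme}

Fix integers $\ell,b,N$ with $Nb\ell\le m$. Each terminal cuts its key into $N$ \emph{tables}, each made of $b$ \emph{rows} of $\ell$ symbols. For one table, let $U_i$ be the multiset of the rows of terminal $i$, and let $\omega(U_i)$ be the number of distinct orderings of these rows. Put $U=(U_1,\dots,U_L)$. Also fix a list of permutations $\pi_s$ of $\{1,\dots,N\}$ and a partition of this set into $\mathcal N_1,\dots,\mathcal N_L$.

\subsubsection*{Description of the Procedure}
\begin{enumerate}
\item \emph{Compression of sources.} All terminals compute the same index $S_0$ from the common part $\bX_0$. Terminal $i$ also computes an integer $S_i\ge0$ from $\bX_i$.
\item \emph{Permutation of tables.} Every terminal reorders its tables by $\pi_{S_0}$.
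\item \emph{Permutation of rows.} Terminal $i$ sorts the rows of each table whose new position is outside $\mathcal N_i$. Its tables in $\mathcal N_i$ together have $\Omega_i$ possible row orderings, where $\Omega_i$ is the product of their values of $\omega(U_i)$. Number these orderings lexicographically from $0$, and let $J_i$ be the number of the actual one. The terminal replaces it by ordering number $J_i+S_i \bmod \Omega_i$. The rearranged key is $C_i$.
\item \emph{Decoding.} The sink compares the sequence of values of $U$ in the ciphertexts with that in the keys to find $S_0$. It then computes $J_i$ and $S_i\bmod\Omega_i$, and decompresses.
\end{enumerate}

\subsection*{On Security}
\begin{lemma}\label{lem:secure}
For every $P_K$ and every choice of parameters, the law of $C$ does not depend on $(S_0,\dots,S_L)$. In particular $I(\bX;C)=0$.
\end{lemma}
\begin{IEEEproof}
Fix the source sequence, and hence the indices. After the second step the $N$ joint tables are still independent with their original law. The law of a joint table is invariant when all terminals permute their rows in the same way, and this operation fixes $U$. So, given $U$, the ordering of any one terminal is uniform. The sets $\mathcal N_i$ are disjoint. Therefore, given all $N$ values of $U$, the numbers $J_1,\dots,J_L$ are independent and uniform, and they remain so after the $S_i$ are added. The ciphertexts are a fixed function of the values of $U$ and these sums.
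\end{IEEEproof}

\subsection*{On Reliability}
The index $S_0$ can carry about $H(U)$ bits per table. Each table in $\mathcal N_i$ also carries about $\E\log\omega(U_i)$ bits of $S_i$. Lemma~\ref{lem:table} evaluates these two quantities.

\section{Main Results}

Define
\[
\Isk:=\min_{\Pi}\frac{\sum_{\mathcal S\in\Pi}H(K_{\mathcal S})-H(K)}{|\Pi|-1},
\]
where $\Pi$ ranges over the partitions of $\{1,\dots,L\}$ into at least two parts. This is the secret-key capacity of $K$ \cite{CN,CZ}, although we use only the formula. For $L=2$ it equals $I(K_1;K_2)$.

\begin{theorem}\label{th:direct}
For all $P_X$ and $P_K$, with the convention $0/0=0$,
\[
\kappa^*\le\max\left\{\frac{H(X)}{H(K)},\ \frac{H(X|X_0)}{\Isk}\right\}.
\]
Every key rate above this maximum is achieved by the deterministic encoders of Section~\ref{sec:scheme}.
\end{theorem}

The converse needs two definitions.

\begin{definition}
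The keys are \emph{regular} if $P_K$ is strictly positive and, for each $i$, distinct values of $K_{-i}$ give distinct conditional laws of $K_i$.
\end{definition}

If every key alphabet has at least two letters, all key distributions outside a set of measure zero are regular. For $L=2$ the condition says that the matrix $P_K$ is positive and has no two proportional rows or columns.

\begin{definition}
A finite random variable $V$, jointly distributed with $X$, is a \emph{box variable} if for each $v$ the product of the supports of $P_{X_1|V=v},\dots,P_{X_L|V=v}$ lies in the support of $P_X$. We call $X$ a \emph{block source} if $X_0$ is a box variable.
\end{definition}

Equivalently, a block source has a product support given each value of $X_0$. Examples are all strictly positive sources, identical sources, and the sources $X_i=(X_0,Y_i)$ with $(X_0,Y_1,\dots,Y_L)$ strictly positive.

\begin{theorem}\label{th:converse}
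Let the keys be regular. There is a continuous increasing function $\phi$ with $\phi(0)=0$, depending only on $P_K$, such that for every source, every box variable $V$ and every achievable $\kappa$,
\[
\frac{H(X|V)}{\kappa}\le \Isk+2\phi\Bigl(H(K)-\frac{H(X)}{\kappa}\Bigr).
\]
\end{theorem}

If $\kappa^*$ equals Shannon's bound, we can let $\kappa$ decrease to $H(X)/H(K)$ in Theorem~\ref{th:converse}. Taking $V=X_0$ and combining with Theorem~\ref{th:direct} gives the main result.

\begin{corollary}\label{cor:main}
For regular keys and a block source,
\[
\kappa^*=\frac{H(X)}{H(K)}\qquad\text{if and only if}\qquad
\frac{H(X|X_0)}{H(X)}\le\frac{\Isk}{H(K)}.
\]
\end{corollary}

In other words, the common part must supply at least $H(K)-\Isk$ bits per key symbol. This is the rate of communication for omniscience \cite{CN}, although the terminals never communicate with each other. For two uniform binary keys that differ with probability $p\in(0,1/2)$, it equals the K\"orner--Marton sum rate $2h(p)$ \cite{KM}.

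The following elementary bound shows how much the common part can save. Let $T_K$ be the minimum of $\E_Q[-\log P_K]$ over all $Q$ with the same $L$ marginals as $P_K$.

\begin{proposition}\label{pr:price}
Suppose that $\kappa$ is achieved by ciphers whose ciphertext law is the same for all inputs in the full product alphabet. This is necessarily so if $P_X$ is strictly positive. Then $\kappa T_K\ge H(X)$.
\end{proposition}

The proof is in Appendix~\ref{app:price}. As an example, let the keys be uniform on $q$ letters, all equal with probability $\epsilon$ and independent otherwise. Then $T_K\le\log(q/\epsilon)$ and $H(K)\ge(1-\epsilon)L\log q$, so $H(K)/T_K$ can be arbitrarily close to $L$. For identical sources, permutation encoders need only the key rate $H(X)/H(K)$, whereas independent pads need at least $H(X)/T_K$. Thus the separation of source coding from key processing fails under perfect secrecy.

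\section{Perfect Secrecy with Public Discussion}

In this section $L=2$. The keys are uniform bits with $\Pr[K_1\ne K_2]=p\in(0,1/2)$, and $\bX_1,\bX_2$ are independent messages, uniform on sets of sizes $M_1,M_2$. The terminals speak alternately for any finite number of rounds. Each transmission may depend on the speaker's message, key and private randomness, and on all earlier transmissions. Now $C$ denotes the whole transcript.

\begin{definition}
The sum capacity $R_{\rm pub}$ is the supremum of $\liminf_{m\to\infty}\frac1m\log(M_1M_2)$ over all sequences of protocols with $I(\bX;C)=0$ and $p_{\rm e}\to0$.
\end{definition}

\begin{theorem}\label{th:public}
With $\gamma=\log\frac{1-p}{p}$,
\[
R_{\rm pub}=1+h(p)-\min_{0\le\alpha\le1/2}\bigl[2\alpha p\gamma+h(\alpha*p)-h(\alpha)\bigr].
\]
\end{theorem}

The bracket is always positive, so $R_{\rm pub}<H(K)=1+h(p)$. At $\alpha=1/2$ the bracket equals $p\gamma$ and has a positive derivative. Hence $R_{\rm pub}>1-\log(1-p)=T_K$. By the proof of Proposition~\ref{pr:price}, $T_K$ bounds the sum rate without discussion. For $p=0.1$ we have $T_K\approx1.15$, $R_{\rm pub}\approx1.24$ and $H(K)\approx1.47$.

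\section{Proofs of the Main Results}

The first two subsections prove Theorem~\ref{th:direct}. The third develops the transport bounds, which the last two use to prove Theorems~\ref{th:converse} and~\ref{th:public}.

\subsection{Permutation Codes and Unordered Tables}

\begin{lemma}\label{lem:perm}
Let $(U_t,Y_t)$, $t=1,\dots,N$, be independent copies of a finite pair $(U,Y)$, and let $R<I(U;Y)$. Let $S$ be independent of them, with an arbitrary law on at most $2^{NR}$ values. There are permutations $\pi_s$ such that $S$ can be estimated from $(\pi_SU^N,Y^N)$ with error probability tending to $0$ as $N\to\infty$.
\end{lemma}
\begin{IEEEproof}
Choose the $\pi_s$ independently and uniformly. The decoder looks for the unique $s$ such that $\pi_s^{-1}\pi_SU^N$ is jointly typical with $Y^N$. The true index passes with probability tending to one. Fix $S$ and a typical pair $(U^N,Y^N)$. For $s\ne S$ the tested sequence is uniform on the type class of $U^N$. This class has at least $2^{N(H(U)-\delta)}$ elements, and at most $2^{N(H(U|Y)+\delta)}$ sequences pass the test. Here $\delta>0$ can be made arbitrarily small. By the union bound the average error vanishes, so some list of permutations works.
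\end{IEEEproof}

\begin{lemma}\label{lem:table}
Let $0<r<\Isk$ and $b=\lceil2^{\ell r}\rceil$. As $\ell\to\infty$,
\[
H(U)\ge b\ell\,(H(K)-r-o(1)),\qquad \E\log\omega(U_i)\ge b\ell\,(r-o(1)).
\]
\end{lemma}
\begin{IEEEproof}
Write $K^{(j)}=(K_1^{(j)},\dots,K_L^{(j)})$ for the $j$th joint row. Given $K_1^{(1)}$ and $U$, estimate $K^{(1)}$ by picking one row from each of $U_2,\dots,U_L$ so that the resulting tuple is typical. An error occurs only if $K^{(1)}$ is atypical, or if some index tuple $(1,j_2,\dots,j_L)\ne(1,\dots,1)$ gives a typical tuple.

Group the terminals with equal indices into a partition $\Pi$. At most $b^{|\Pi|-1}$ index tuples give the same $\Pi$. Different rows are independent, so each of these tuples is typical with probability at most
\[
2^{-\ell(\sum_{\mathcal S\in\Pi}H(K_{\mathcal S})-H(K)-\delta)}\le2^{-\ell((|\Pi|-1)\Isk-\delta)},
\]
with $\delta$ arbitrarily small. Since $r<\Isk$, the error probability vanishes. By Fano's inequality,
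\[
H(K^{(1)}|U)\le H(K_1^{(1)}|U)+o(\ell)\le\log b+o(\ell).
\]
The same holds for every row, and $U$ is a function of the rows. Therefore $H(U)\ge b\ell H(K)-b(\log b+o(\ell))$.

For the second claim, note that $r<\Isk\le H(K_i)$. A typical row of terminal $i$ coincides with another of its rows with probability at most $b\,2^{-\ell(H(K_i)-\delta)}\to0$. So the number $Z$ of rows that occur exactly once has mean $b(1-o(1))$. Since $\omega(U_i)\ge Z!$, convexity gives
\[
\E\log\omega(U_i)\ge\E[Z\log(Z/e)]\ge\E Z\,\log(\E Z/e)=b\ell\,(r-o(1)).
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:direct}}
Let $\kappa$ exceed the stated maximum. Secrecy holds by Lemma~\ref{lem:secure}. If $H(X|X_0)=0$, take $b=\ell=1$, compress $\bX_0$ at a rate below $\kappa H(K)$, and apply Lemma~\ref{lem:perm} with $U=Y=K$.

Otherwise we can choose $r$ with
\[
H(X|X_0)/\kappa<r<\min\{\Isk,\ H(K)-H(X_0)/\kappa\}.
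\]
Put $R_0=H(X_0)+\delta$ and $R_i=H(X_i|X_0,X_1,\dots,X_{i-1})+\delta$. By repeated use of the Slepian--Wolf theorem \cite{SW}, there are indices $S_i$, each taking at most $2^{nR_i}$ consecutive values, that determine $\bX$ with vanishing error. We have $\sum_{i\ge1}R_i=H(X|X_0)+L\delta$.

By Lemma~\ref{lem:table} we can fix a small $\delta$ and a large $\ell$, with $b=\lceil2^{\ell r}\rceil$, such that
\[
R_0<\frac{\kappa}{b\ell}H(U),\qquad
\sum_{i\ge1}R_i<\frac{\kappa}{b\ell}\min_i\E\log\omega(U_i).
\]
Let $n\to\infty$ with $N=\lfloor m/(b\ell)\rfloor$ and with $|\mathcal N_i|$ asymptotically proportional to $R_i$. The first inequality and Lemma~\ref{lem:perm}, with $Y=U$, show that the sink recovers $S_0$. The second inequality and the law of large numbers show that $\Omega_i\ge2^{nR_i}$ for all $i$ with probability tending to one. The sink then recovers every $S_i$, and hence $\bX$.\hfill$\blacksquare$

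\subsection{Transport Bounds}

Let $(A,B)$ have a strictly positive law $P_{AB}$, and let $U$ be any finite random variable jointly distributed with them. Define
\[
T(A,B|U):=\sum_uP_U(u)\min_Q\E_Q[-\log P_{AB}],
\]
where $Q$ ranges over the couplings of $P_{A|U=u}$ and $P_{B|U=u}$. The cost uses the unconditional law $P_{AB}$. We write $T(A,B)$ when $U$ is constant. Below, $(A^m,B^m)$ consists of $m$ independent copies of $(A,B)$.

\begin{lemma}\label{lem:hybrid}
For any $U$, put $U_t=(U,A^{t-1},B_{t+1}^m)$. Then
\[
T(A^m,B^m|U)\le\sum_{t=1}^mT(A_t,B_t|U_t).
\]
\end{lemma}
\begin{IEEEproof}
Condition on $U$, and let $\nu_t$ be the law of $(A^t,B_{t+1}^m)$. Start from a sample of $\nu_m$. For $t=m,\dots,1$, the letters outside position $t$ specify a value $u_t$ of $U_t$. Replace the letter in position $t$ using an optimal coupling of $P_{A_t|u_t}$ and $P_{B_t|u_t}$. This turns a sample of $\nu_t$ into a sample of $\nu_{t-1}$. The initial and final strings therefore form a coupling of the conditional laws of $A^m$ and $B^m$. Each position is changed at one step only, and the cost is additive over positions.
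\end{IEEEproof}

\begin{lemma}\label{lem:rigid}
Suppose that the laws $P_{B|A=a}$ are pairwise distinct. There is a continuous increasing $\phi$ with $\phi(0)=0$, depending only on $P_{AB}$, with the following property. If $U-A^m-B^m$ is a Markov chain and $T(A^m,B^m|U)\ge m(H(AB)-\delta)$, then $H(A^m|B^m,U)\le m\phi(\delta)$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be a law on the alphabet $\mathcal A$ of $A$, and let $a,a'$ be its most likely and second most likely letters. Then $\mu(a')\ge(1-\max\mu)/|\mathcal A|$. Since $P_{B|A=a}\ne P_{B|A=a'}$, there are letters $y,y'$ with
\[
P_{AB}(a,y)P_{AB}(a',y')<P_{AB}(a,y')P_{AB}(a',y).
\]
In the joint law $\mu\times P_{B|A}$, remove mass $\mu(a')\min P_{B|A}$ from each of $(a,y),(a',y')$ and add it to each of $(a,y'),(a',y)$. The marginals are unchanged. The expected cost falls by at least $c(1-\max\mu)$, where $c>0$ depends only on $P_{AB}$.

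The Markov assumption implies $U_t-A_t-B_t$. Given $U_t$, the law of $(A_t,B_t)$ thus has the form just considered, and
\[
T(A_t,B_t|U_t)\le H(AB)-c\,e_t,
\]
where $e_t$ is the least error probability in estimating $A_t$ from $U_t$. By Lemma~\ref{lem:hybrid}, the average of the $e_t$ is at most $\delta/c$. Hence
\[
H(A^m|B^m,U)\overset{\rm(a)}{\le}\sum_tH(A_t|U_t)
\overset{\rm(b)}{\le}m\Bigl(2\sqrt{\delta/c}+(\delta/c)\log|\mathcal A|\Bigr).
\]
Here (a) is the chain rule with part of the conditioning removed. For (b) we use Fano's inequality, $h(e)\le2\sqrt e$ and concavity.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:converse}}
Take a sequence of ciphers that achieves $\kappa$, and let $\Lambda$ be the law of $C$. Zero leakage means that every $\bx$ in the support of $\bX$ produces the ciphertext law $\Lambda$. Keeping only the contribution of one key value gives
\begin{equation}\label{eq:point}
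P_K^m(\bk)\prod_iW_i(c_i|\bx_i,\bk_i)\le\Lambda(c)
\end{equation}
for all such $\bx$ and all $\bk,c$.

\smallskip
\noindent\textit{A second source.} Adjoin $\bV$ so that the pairs $(V_t,X_t)$ are independent copies of $(V,X)$, independent of the keys. Feed the same cipher with a second source, in which the $\bX_i$ keep their conditional laws given $\bV$ but are conditionally independent. Bars denote quantities computed for this source. Since $V$ is a box variable, the second source stays in the support of the first. So $C$ still has the law $\Lambda$ and is independent of $(\bX,\bV)$.

The law of $(\bV,\bX_i,\bK_i,C_i)$ is the same for both sources. By Fano's inequality,
\begin{equation}\label{eq:total}
\bar I(\bX\bK;C)=H(\Lambda)-\sum_iH(C_i|\bX_i\bK_i)=I(\bX\bK;C)\ge nH(X)-o(n).
\end{equation}
For the second source the $C_i$ are independent given $(\bK,\bV)$. For the first source we can use subadditivity of $H(C|\bK\bV)$. Thus
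\begin{equation}\label{eq:private}
\bar I(\bX;C|\bK\bV)=\sum_iI(\bX_i;C_i|\bK_i\bV)\ge I(\bX;C|\bK\bV)\ge nH(X|V)-o(n).
\end{equation}
The left side is at most $\bar I(\bX;\bK C|\bV)=\bar I(\bX;\bK|\bV C)$. Consequently,
\begin{equation}\label{eq:left}
\bar H(\bK|\bV C)\ge nH(X|V)-o(n).
\end{equation}
The rest of the proof concerns the second source.

\smallskip
\noindent\textit{Recoupling one key.} Fix $i$ and put $U=(\bV,C_{-i})$. Given $(U,\bK_{-i})$, draw $\bK_i'$ with fresh randomness according to a coupling that attains $\bar T(\bK_{-i},\bK_i|U)$. Then draw $C_i'$ from $W_i(\cdot|\bX_i,\bK_i')$.

The pair $(U,\bK_i')$ has the same law as $(U,\bK_i)$. Given $\bV$, the source $\bX_i$ is independent of $(C_{-i},\bK,\bK_i')$. Hence $(U,\bX_i,\bK_i',C_i')$ has the same law as $(U,\bX_i,\bK_i,C_i)$. The logarithm of each factor below therefore has the same expectation with or without the primes, and
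\begin{align*}
\bar I(\bX\bK;C)&=\E\log\frac{W_i(C_i'|\bX_i,\bK_i')\prod_{j\ne i}W_j(C_j|\bX_j,\bK_j)}{\Lambda(C_{-i},C_i')}\\
&\le\E\bigl[-\log P_K^m(\bK_{-i},\bK_i')\bigr]=\bar T(\bK_{-i},\bK_i|U).
\end{align*}
The inequality is \eqref{eq:point}.

Put $\delta_n=H(K)-\bar I(\bX\bK;C)/m\ge0$. The chain $U-\bK_{-i}-\bK_i$ holds and the keys are regular, so Lemma~\ref{lem:rigid} applies. Let $\phi$ be the maximum of the $L$ functions it provides. Then
\begin{equation}\label{eq:omni}
\bar H(\bK|\bK_i\bV C)\le m\phi(\delta_n)\qquad\text{for every }i.
\end{equation}

\smallskip
\noindent\textit{The remaining key entropy.} Let $\Pi$ attain the minimum defining $\Isk$. Then
\begin{align*}
|\Pi|\bigl(\bar H(\bK|\bV C)-m\phi(\delta_n)\bigr)
&\overset{\rm(a)}{\le}\sum_{\mathcal S\in\Pi}\bar H(\bK_{\mathcal S}|\bV C)\\
&\le\sum_{\mathcal S\in\Pi}\bigl[mH(K_{\mathcal S})-\bar I(\bK_{\mathcal S};C_{\mathcal S}|\bV)\bigr]\\
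&\overset{\rm(b)}{\le}m\sum_{\mathcal S\in\Pi}H(K_{\mathcal S})-\bar I(\bK;C|\bV)\\
&=m(|\Pi|-1)\Isk+\bar H(\bK|\bV C).
\end{align*}
Inequality (a) uses \eqref{eq:omni}. Inequality (b) holds because, given $\bV$, the $C_{\mathcal S}$ are obtained from the $\bK_{\mathcal S}$ through independent channels. Rearranging gives
\[
\bar H(\bK|\bV C)\le m\bigl(\Isk+2\phi(\delta_n)\bigr).
\]
By \eqref{eq:total}, $\limsup\delta_n\le H(K)-H(X)/\kappa$. Combining this with \eqref{eq:left} proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:public}}
We need two lemmas, which are proved in Appendices~\ref{app:info} and~\ref{app:decouple}.

\begin{lemma}\label{lem:info}
Let $U$ be obtained from the binary keys through a channel $\Gamma_{k_1k_2}(u)$ that satisfies $\Gamma_{00}\Gamma_{11}=\Gamma_{01}\Gamma_{10}$ pointwise. Define $\alpha$ by $1-2\alpha=\frac12\sum_u|\Gamma_{01}(u)-\Gamma_{10}(u)|$. Then
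\[
I(K_1;U|K_2)+I(K_2;U|K_1)\ge h(\alpha*p)-h(\alpha).
\]
\end{lemma}

\begin{lemma}\label{lem:decouple}
Let the keys be independent copies of any strictly positive finite pair $(A,B)$. With public discussion, every sum rate below $T(A,B)$ is attainable with zero leakage and vanishing error.
\end{lemma}

\noindent\textit{Converse part.} The transcript law factors as
\[
P(c|\bx,\bk)=f_1(c,\bx_1,\bk_1)f_2(c,\bx_2,\bk_2).
\]
As in \eqref{eq:point}, $P_K^m(\bk)f_1f_2\le\Lambda(c)$ for all arguments. Given $C$, couple the conditional laws of $(\bX_1,\bK_1)$ and $(\bX_2,\bK_2)$ so that the keys attain $T(\bK_1,\bK_2|C)$. This preserves the expectations of $\log f_1$, $\log f_2$ and $\log\Lambda$. Hence $I(\bX\bK;C)\le T(\bK_1,\bK_2|C)$, and
\begin{equation}\label{eq:pub}
(1-p_{\rm e})\log(M_1M_2)-1\le I(\bX;C|\bK)\le T(\bK_1,\bK_2|C)-I(\bK;C).
\end{equation}

Put $U_t=(C,K_1^{t-1},K_{2,t+1}^m)$. The independent messages act as private randomness. So $I(\bK_1;\bK_2|C)\le I(\bK_1;\bK_2)$, as for any public discussion \cite{Maurer,CK}. This gives the first inequality in
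\begin{align*}
I(\bK;C)&\ge I(\bK_1;C|\bK_2)+I(\bK_2;C|\bK_1)\\
&\ge\sum_t\bigl[I(K_{1,t};U_t|K_{2,t})+I(K_{2,t};U_t|K_{1,t})\bigr].
\end{align*}
For the second, expand $H(\bK_1|\bK_2C)$ forward and $H(\bK_2|\bK_1C)$ backward by the chain rule, and remove conditioning.

Given $(K_1^t,K_{2,t}^m)$, the variables $(\bX_1,K_{1,t+1}^m)$ and $(\bX_2,K_2^{t-1})$ are independent, and their laws do not involve the $t$th key symbols. Averaging $f_1f_2$ over them shows that $P(u_t|k_{1,t},k_{2,t})$ is a function of $(u_t,k_{1,t})$ times a function of $(u_t,k_{2,t})$. So Lemma~\ref{lem:info} applies to $U_t$, with some parameter $\alpha_t$.

Next, $-\log P_K(k_1,k_2)=1-\log(1-p)+\gamma\mathbf 1[k_1\ne k_2]$. The least probability of disagreement in a coupling of two bits is the absolute difference of their means. Averaged over $U_t$, this difference is $p(1-2\alpha_t)$. Therefore
\[
T(K_{1,t},K_{2,t}|U_t)=1+h(p)-2\alpha_tp\gamma.
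\]
Substituting Lemmas~\ref{lem:hybrid} and~\ref{lem:info} into \eqref{eq:pub} proves the converse.

\smallskip
\noindent\textit{Direct part.} By continuity it suffices to treat $0<\alpha<1/2$. Fix $\epsilon>0$. For large $j$, the channel coding theorem gives a code $\mathcal G\subseteq\{0,1\}^j$ of rate at least $1-h(\alpha*p)-\epsilon$ whose nearest-codeword decoder has error at most $\epsilon$ at crossover probability $\alpha*p$.

Terminal 1 privately draws $A=G\oplus N_\alpha$, where $G$ is uniform on $\mathcal G$ and $N_\alpha$ is independent Bernoulli$(\alpha)$ noise. It announces $F=A\oplus K_1^j$. Terminal 2 computes
\[
B=F\oplus K_2^j=A\oplus(K_1^j\oplus K_2^j).
\]
The announcement $F$ is independent of $(A,B)$, and the sink can compute both $A$ and $B$. Repeating this step provides new memoryless keys with a strictly positive law.

Fano's inequality gives $H(G|A)\le H(G|B)\le1+j\epsilon$. Hence
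\[
H(A)\ge j\bigl(1-h(\alpha*p)+h(\alpha)-2\epsilon\bigr)-1.
\]
Let $d_H$ be the Hamming distance. We have $\E d_H(A,\mathcal G)\le j\alpha$ and $\E d_H(B,\mathcal G)\ge j(\alpha*p-\epsilon)$. By the triangle inequality, every coupling of $A$ and $B$ has expected distance at least $j(p(1-2\alpha)-\epsilon)$. Finally,
\[
-\log P_{AB}(a,y)=-\log P_A(a)-j\log(1-p)+\gamma d_H(a,y).
\]
These facts give
\[
\frac1jT(A,B)\ge1+h(p)-\bigl[2\alpha p\gamma+h(\alpha*p)-h(\alpha)\bigr]-(2+\gamma)\epsilon-\frac1j.
\]
Lemma~\ref{lem:decouple} completes the proof.\hfill$\blacksquare$

\appendices

\section{Proof of Proposition \ref{pr:price}}\label{app:price}
Feed the cipher with independent sources having the given marginals. The ciphertext law is still $\Lambda$, and \eqref{eq:point} holds for all $\bx$. For each $\bk$ of positive probability,
\[
\sum_iI(\bX_i;C_i|\bK_i=\bk_i)=\bar I(\bX;C|\bK=\bk)
\le\E\log\frac{\prod_iW_i(C_i|\bX_i,\bk_i)}{\Lambda(C)}\le-\log P_K^m(\bk),
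\]
where the expectation is taken given $\bK=\bk$. Average over $Q^m$, where $Q$ attains $T_K$. This yields $\sum_iI(\bX_i;C_i|\bK_i)\le mT_K$. As in \eqref{eq:private} with $V$ constant, the left side is at least $nH(X)-o(n)$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:info}}\label{app:info}
Let $\mathcal I$ be the left side of the claimed inequality, and put
\[
g(w,s)=(1-p)w\log w+ps\log s-((1-p)w+ps)\log((1-p)w+ps).
\]
Then $\mathcal I=\frac12\sum_u\sum_{w,s}g(w,s)$, where $w$ runs through $\Gamma_{00}(u),\Gamma_{11}(u)$ and $s$ runs through $\Gamma_{01}(u),\Gamma_{10}(u)$. With $r=\theta p/(1-p)$, direct integration gives
\[
ps\int_0^1\log\frac{s(1+r)}{w+rs}\,d\theta=g(w,s)+(w-s)(1-p)\log(1-p).
\]
The last term vanishes when summed over $u$.

Write $w,w'$ and $s,s'$ for the two values in each pair. The hypothesis $ww'=ss'$ implies
\[
(w+rs)(w'+rs)=s\bigl(s'+r(w+w')+r^2s\bigr).
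\]
Consequently,
\[
\mathcal I=\frac p2\int_0^1\bigl[D(\Gamma_{01}\|Q_r)+D(\Gamma_{10}\|Q_r')\bigr]d\theta,\qquad
Q_r=\frac{\Gamma_{10}+r(\Gamma_{00}+\Gamma_{11})+r^2\Gamma_{01}}{(1+r)^2},
\]
where $Q_r'$ is obtained by exchanging the subscripts $01$ and $10$.

Let $\mathcal E=\{u:\Gamma_{01}(u)>\Gamma_{10}(u)\}$. Apply data processing to the first divergence with the event $\mathcal E$, and to the second with its complement. The average of $\Gamma_{01}(\mathcal E)$ and $\Gamma_{10}(\mathcal E^c)$ is $1-\alpha$. Joint convexity of the binary divergence $d(\cdot\|\cdot)$ now gives
\[
\mathcal I\ge p\int_0^1d\Bigl(1-\alpha\,\Big\|\,\frac{\alpha+r+r^2(1-\alpha)}{(1+r)^2}\Bigr)d\theta.
\]
The right side depends only on $\alpha$ and $p$. Equality holds when $U$ is $K_1$ passed through a binary symmetric channel with crossover probability $\alpha$. For that choice, $\mathcal I=h(\alpha*p)-h(\alpha)$.\hfill$\blacksquare$

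\section{Proof of Lemma \ref{lem:decouple}}\label{app:decouple}
Write $T=T(A,B)$. Fix $\epsilon>0$, then a small $\delta>0$, and then a large $\ell$. We construct exactly independent local outputs $Y$ and $Z$ from $\ell$ blocks of $\lceil(1+\delta)\ell\rceil$ key symbols.

\smallskip
\noindent\textit{Fixing a type.} Let $\mathcal T$ be a type class of length $\ell$ whose type is nearest to $P_B$. In each block, terminal 2 announces a set of $\ell$ positions on which its key belongs to $\mathcal T$, chosen uniformly among all such sets. Both terminals keep only these positions. With probability $1-o(1)$, every block has such a set. Condition on this event and on the announcements. The kept pairs $(a_t,v_t)$, $t=1,\dots,\ell$, are then independent, with $v_t$ uniform on $\mathcal T$ and $a_t\sim P_{A|B}^\ell(\cdot|v_t)$. The law of each pair is invariant under a common permutation of its positions.

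\smallskip
\noindent\textit{Hashing.} If $a$ is $\delta$-typical and $v\in\mathcal T$, their joint type has marginals close to $P_A$ and $P_B$. By continuity of the transport cost,
\[
P_{A|B}^\ell(a|v)\le2^{-\ell(T-H(B)-\epsilon)}.
\]
Put $M=\max\{1,\lfloor2^{\ell(T-H(B)-2\epsilon)}\rfloor\}$. Assign to each typical $a$ an independent uniform hash value in $\{1,\dots,M\}$. On an atypical $a$, the hash is a fresh uniform value. Let $q(y|v)$ be the law of the hash given $v$.

For $M>1$ and $0<\eta\le1$, Bernstein's inequality gives
\[
\Pr\bigl[|Mq(y|v)-1|>\eta\bigr]\le2\exp(-\eta^22^{\ell\epsilon}/3).
\]
Take $\eta=1/(3\ell^2)$. By the union bound, we can fix an assignment with $|Mq(y|v)-1|\le\eta$ for all $y,v$. This is trivial for $M=1$. Let $q(y)$ be the average of $q(y|v)$ over $\mathcal T$. Then $e(y|v):=q(y|v)/q(y)-1$ satisfies $|e|\le\ell^{-2}$.

\smallskip
\noindent\textit{Cancelling the dependence.} Fix $v_0\in\mathcal T$. Terminal $i$ privately draws two independent uniform permutations $\sigma_i,\tau_i$ of $\{1,\dots,\ell\}$.

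Terminal 2 sets $Z_t=\sigma_2v_t$ for $t<\ell$, and $Z_\ell=\sigma_2v_0$. Its output $Z$ is this list reordered by $\tau_2$.

Terminal 1 draws $J$ uniformly from $\{1,\dots,\ell^2\}$. For $t<\ell$, it lets $Y_t$ be the hash of $\sigma_1a_t$ if $t<J$, and a fresh sample of $q$ otherwise. It draws $Y_\ell$ from the probability distribution
\[
q(y)\bigl(1+\lambda_Je(y|\sigma_1v_0)\bigr),\qquad
\lambda_J=\begin{cases}J-\ell^2,&J\le\ell,\\1,&J>\ell.\end{cases}
\]
Its output $Y$ is this list reordered by $\tau_1$.

Suppose for the moment that $(\sigma_2,\tau_2)=(\sigma_1,\tau_1)$. Then $Z_1,\dots,Z_\ell$ are independent and uniform on $\mathcal T$. Before the reordering, the conditional law of the $Y_t$ given the $Z_t$ is
\[
\Phi(e_1,\dots,e_\ell)\prod_tq(y_t),\qquad
\Phi=\E_J\Bigl[(1+\lambda_Je_\ell)\prod_{t<\min(J,\ell)}(1+e_t)\Bigr],
\]
where $e_t=e(y_t|z_t)$. The common reordering replaces $\Phi$ by its symmetrization. A symmetric polynomial that is affine in each variable is determined by its values on the diagonal. On the diagonal,
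\[
\ell^2\Phi(x,\dots,x)=\sum_{j=1}^\ell(1+x)^{j-1}\bigl(1-(\ell^2-j)x\bigr)+(\ell^2-\ell)(1+x)^\ell=\ell^2,
\]
because the $j$th summand is $\xi_{j-1}-\xi_j$ with $\xi_j=(\ell^2-j)(1+x)^j$. So the symmetrization is identically $1$. Thus $Y\sim q^\ell$ and the uniform $Z$ are exactly independent.

In the actual protocol, $(\sigma_2,\tau_2)$ differs from $(\sigma_1,\tau_1)$ by an independent uniform pair of permutations. This applies an independent bijection of $\mathcal T^\ell$ to $Z$, which leaves the joint law unchanged. If some block had no admissible set of positions, terminal 2 announces this and both terminals output fresh samples of the same two laws. In all cases, $Y$, $Z$ and the announcements are mutually independent.

\smallskip
\noindent\textit{Rates.} Let $\Theta$ consist of the keys and the announcements, all known to the sink. The permutations and $J$ have total entropy $O(\ell\log\ell)$, so conditioning on them changes a mutual information by at most this amount. With probability $1-o(1)$ all blocks are admissible and $J>\ell$. In that case $Y$ contains $\ell-1$ independent hashes, each having mutual information $\log M-o(\ell)$ with its input, and $Z$ determines $v_1,\dots,v_{\ell-1}$. Hence, for large $\ell$,
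\[
I(Y;\Theta)+I(Z;\Theta)\ge\ell\log M+\ell\log|\mathcal T|-o(\ell^2)\ge\ell^2(T-3\epsilon).
\]

Now fix $\ell$ and repeat the construction $N$ times. Each terminal sends its $N$ outputs, permuted according to its own message as in Lemma~\ref{lem:perm}. The two lists are i.i.d.\ and are independent of each other and of the announcements, so the leakage is zero. The sink decodes at any rates below $I(Y;\Theta)$ and $I(Z;\Theta)$ per repetition. Dividing by $\ell\lceil(1+\delta)\ell\rceil$ and letting $\epsilon,\delta\to0$ proves the lemma.\hfill$\blacksquare$

\end{document}
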